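# Gaussian certified unlearning in high dimensions without smoothness or separability: A change of measure approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks for an update of a trained model that is hard to distinguish from retraining. In the proportional regime $p\sim n$, Pandey et al. (2025) showed that one Newton step with Gaussian noise removes any $m$ points with generalization error divergence $\tilde O(m^2/\sqrt n)$, provided the regularizer is separable and thrice differentiable. We remove both conditions and improve the rate. For every strongly convex regularizer, including those that encode constraints, one noisy proximal Newton step attains divergence $\tilde O(m/\sqrt n)$. This holds for noisy labels and a class of designs that includes Gaussian designs with arbitrary correlations. A variant of the step needs neither of these distributional conditions and also handles non-differentiable losses. In both cases the admissible number of removals grows from $n^{1/4}$ to $n^{1/2}$, up to logarithms. The proof replaces the deleted points by a small translation of the remaining features and controls that translation by a change of measure.

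## 1 Introduction and theoretical contributions

**Overview:** Machine unlearning removes the influence of specified training points without fitting the model again. A standard method takes one Newton step on the remaining objective and hides the approximation error with noise (Guo et al., 2020; Sekhari et al., 2021). Zou et al. (2025) analyzed this method when the dimension $p$ is proportional to the sample size $n$. They bounded the error of one step by $\tilde O(\sqrt{m^3/n})$, uniformly over requests of size at most $m$.

**The known guarantee:** Pandey et al. (2025) combined this bound with a hypothesis testing notion of certifiability. They proved that one step with Gaussian noise is certified and has generalization error divergence (GED) of order $\tilde O(m^2/\sqrt n)$. Their regularizer must be smooth and separable, and their loss must be smooth. This excludes the elastic net, group and nuclear norm penalties, total variation, constraints, and the hinge and quantile losses.

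**Theoretical contributions of this paper:** We keep their definitions of privacy and accuracy and prove the bounds below. The table omits logarithms and fixes the privacy level. Regularizers are strongly convex and losses are convex with polynomial growth throughout.

| Result | Regularizer | Loss | Data | GED | Removals |
|---|---|---|---|---|---|
| Pandey et al. | smooth, separable | smooth | (B1), (B2) | $m^2/\sqrt n$ | $n^{1/4}$ |
| Theorems 2, 3 | arbitrary | smooth | (B1)–(B4) | $m/\sqrt n$ | $n^{1/2}$ |
| Theorem 4(a) | arbitrary | smooth | (B1), (B2) | $(m/\sqrt n)^{2/3}$ | $n^{1/2}$ |
| Theorem 4(b) | arbitrary | arbitrary | (B1), (B2) | $(m/\sqrt n)^{1/7}$ | $n^{1/2}$ |

**Arbitrary regularizers:** Theorems 2 and 3 concern one proximal Newton step from the trained model. For ridge regularization this is exactly the algorithm of Pandey et al. The additional assumptions (B3) and (B4) ask for a smooth feature distribution and noisy labels. Proposition 5 shows that without (B3) the conclusion fails even for $m=1$.

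**Arbitrary convex losses and sub-Gaussian features:** Theorem 4 takes the step from the minimizer of a slightly perturbed objective. It needs no differentiability and neither additional assumption. Accuracy is still measured against exact retraining of the original problem.

**Main idea:** The step is accurate if deletion spreads its effect evenly over the remaining fitted values. We prove this without differentiating the regularizer. The contribution of the deleted points to the optimality condition can be reproduced by moving the remaining feature vectors a distance $\tilde O(\sqrt m/n)$ along a common direction. This move changes the law of the data by a controlled amount, and its direction is random. A change of measure then shows that any fixed linear functional of the estimator barely responds.

**Comparison with work on smooth objectives:** Shang et al. (2026) handle linearly many sequential deletions with a smooth separable penalty. They take Newton steps on the retained data after each deleted point. We take one step for the whole batch, use only a stored gradient and Hessian, and control all batches simultaneously. Rubinstein and Hopkins (2025) determine the Newton error for Gaussian logistic regression when $m,p\ll\sqrt n$. Formally setting $p\sim n$ in their rate gives $m/\sqrt n$ in our scaling.

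**Comparison with work on non-smooth objectives:** The proximal Newton step is classical (Lee et al., 2014). Proximal updates were used for cross-validation by Wilson et al. (2020) and for unlearning by Suriyakumar and Wilson (2022). In our scaling, the usual quadratic convergence estimate for the step gives only an error of $\tilde O(m)$.

In the proportional regime, Bellec (2025) justifies approximate leave-one-out cross-validation for general strongly convex regularizers under Gaussian designs. That result concerns the prediction at one omitted point, whereas certification needs the whole parameter vector. Lin et al. (2026) obtain parameter error $\tilde O_p(n^{-1/4})$ for refitting on the active set, with $m=1$, Gaussian features and block-separable penalties of bounded block size.

## 2 The unlearning problem: data and training

**GLM data:** The dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ consists of i.i.d. pairs in $\mathbb R^p\times\mathcal Y$, with $\mathcal Y\subset\mathbb R$. The law of $y_i$ given $x_i$ depends only on $x_i^\top\beta^*$. The ratio $n/p=\gamma$ and the regularization level $\lambda>0$ are fixed.

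**Training and retraining:** For $M\subset[n]$, let
$$
\hat\beta_{\setminus M}=\arg\min_\beta\ \lambda r(\beta)+\sum_{i\notin M}\ell(y_i,x_i^\top\beta),\qquad \hat\beta=\hat\beta_{\setminus\emptyset}. \tag{1}
$$
An unlearning procedure outputs $\tilde\beta_{\setminus M}=\bar A(\hat\beta,\mathcal D_M,\mathsf T(\mathcal D),b)$. Here $\mathcal D_M$ is the removed data, $\mathsf T(\mathcal D)$ is a stored summary, and $b$ is independent noise.

**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Dots denote derivatives of a loss in its second argument. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le(\log n)^Cb$ with $C$ depending only on the constants in the assumptions. All statements hold for sufficiently large $n$.

## 3 Definitions of certifiability and accuracy

Both definitions below are those used by Pandey et al. (2025).

### 3.1 Gaussian certifiability

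The trade-off function $T(P,Q)(\alpha)$ is the smallest type II error of a level $\alpha$ test of $P$ against $Q$. Put $f_{G,\varepsilon}(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\varepsilon)$. Given $\mathcal D$, let $\mathcal P_{\rm un}$ be the law of $\tilde\beta_{\setminus M}$, and let $\mathcal P_{\rm re}$ be the law of $\bar A(\hat\beta_{\setminus M},\emptyset,\mathsf T(\mathcal D_{\setminus M}),b)$.

**Definition 1.** The procedure is $(\phi,\varepsilon)$-Gaussian certified, abbreviated $(\phi,\varepsilon)$-GPAR, if with probability at least $1-\phi$ over $\mathcal D$,
$$
\min\{T(\mathcal P_{\rm re},\mathcal P_{\rm un}),\,T(\mathcal P_{\rm un},\mathcal P_{\rm re})\}\ge f_{G,\varepsilon}\quad\text{for all }|M|\le m .
$$

**Lemma 1** (Dong et al., 2022). *The trade-off function of $N(v_1,\sigma^2\mathbb I_p)$ and $N(v_2,\sigma^2\mathbb I_p)$ is $f_{G,\|v_1-v_2\|/\sigma}$. It dominates $f_{G,\varepsilon}$ if and only if $\|v_1-v_2\|\le\sigma\varepsilon$.*

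### 3.2 Generalization error divergence

**Definition 2.** For a fresh sample $(x_0,y_0)$,
$$
{\rm GED}(M)=\mathbb E\Big[\,\big|\ell(y_0,x_0^\top\tilde\beta_{\setminus M})-\ell(y_0,x_0^\top\hat\beta_{\setminus M})\big|\ \Big|\ \mathcal D\Big].
$$

## 4 Proximal Newton unlearning: theoretical guarantees

### 4.1 The unlearning mechanism

**Stored summary:** We store the gradient and Hessian of the data term,
$$
g=\sum_i\dot\ell(y_i,x_i^\top\hat\beta)\,x_i,\qquad H=\sum_i\ddot\ell(y_i,x_i^\top\hat\beta)\,x_ix_i^\top .
$$
Subtracting the terms with $i\in M$ gives $g_{\setminus M}$ and $H_{\setminus M}$.

**Approximation step:** Compute
$$
\beta^{(1)}_{\setminus M}=\arg\min_\beta\ \lambda r(\beta)+g_{\setminus M}^\top(\beta-\hat\beta)+\tfrac12(\beta-\hat\beta)^\top H_{\setminus M}(\beta-\hat\beta). \tag{2}
$$

**Randomization step:** Release
$$
\tilde\beta_{\setminus M}=\beta^{(1)}_{\setminus M}+b,\qquad b\sim N(0,\sigma^2\mathbb I_p). \tag{3}
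$$

An empty request leaves the trained model unchanged in (2), so $\mathcal P_{\rm re}=N(\hat\beta_{\setminus M},\sigma^2\mathbb I_p)$.

**Computation:** Problem (2) does not involve the retained data. Proximal gradient descent with step $1/\|H\|$ contracts by the factor $(1+\lambda\nu/\|H\|)^{-1}$, where $\nu$ is the strong convexity constant of $r$. In the setting of Theorem 2 we have $\|H\|\lesssim1$ with high probability, so polylogarithmically many iterations reach accuracy $1/n$.

### 4.2 Assumptions on the objective and the data

**(R) Regularizer.** The function $r:\mathbb R^p\to[0,\infty]$ is proper, lower semicontinuous and $\nu$-strongly convex for a constant $\nu>0$. Its minimizer has norm $\tilde O(\sqrt p)$.

**(L1) Convex loss.** Each $\ell(y,\cdot)$ is convex, and $0\le\ell(y,z)\le C(1+|y|^d+|z|^d)$ for constants $C,d>0$.

**(L2) Smooth loss.** Each $\ell(y,\cdot)$ is thrice differentiable, and $|\dddot\ell(y,z)|\le C(1+|y|^d+|z|^d)$.

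**(B1) Sub-Gaussian features.** $\mathbb Ee^{v^\top x}\le e^{C_X\|v\|^2/(2p)}$ for all $v$.

**(B2) Responses.** $\mathbb E|y|^{2d}\le C$, and $\mathbb P(|y|>C_y(n))\le q_n=o(1/n)$ for a polylogarithmic $C_y(n)$.

These five conditions follow from those of Pandey et al., apart from the normalization of the minimizer of $r$, which is zero in the usual examples. Condition (R) allows a ridge term plus any seminorm with any weight, plus the indicator of any closed convex set containing zero.

Theorems 2 and 3 use two further conditions.

**(B3) Smooth feature distribution.** We have $x=Bw$, where $B\in\mathbb R^{p\times p}$ is deterministic, $\|B\|\le1$, and $w$ satisfies (B1). Moreover,
$$
\chi^2\big({\rm Law}(w+h)\,\|\,{\rm Law}(w)\big)\le Cp\|h\|^2\quad\text{for }\|h\|\le p^{-1/2}.
$$

**(B4) Noisy labels.** For a constant $c_0>0$, two labels drawn independently given the same $x$ differ by at least $c_0$ with unconditional probability at least $c_0$. Also, for labels $y<y'$ and all $z$,
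$$
\dot\ell(y,z)-\dot\ell(y',z)\ge \frac{c_0\,(y'-y)}{(1+|y|+|y'|+|z|)^{d}} .
$$

**Examples:** For $w\sim N(0,c\,\mathbb I_p/p)$, the divergence in (B3) is $e^{p\|h\|^2/c}-1$. Hence (B3) covers every $N(0,\Sigma)$ with $\|\Sigma\|\le C_X/p$, including singular $\Sigma$. By data processing, it also covers any vector satisfying (B1) plus an independent $N(0,c\,\mathbb I_p/p)$ vector.

The inequality in (B4) holds for the squared, logistic and pseudo-Huber losses. The noise condition holds for a fixed nondegenerate additive noise, and for the logistic model with $\|\beta^*\|=O(\sqrt p)$.

### 4.3 Guarantees for an arbitrary regularizer

**One step is certified:** Our first result gives the noise level needed for privacy.

**Theorem 2.** *Assume (R), (L1), (L2) and (B1)–(B4). There is a polylogarithmic $C_1(n)$ with the following property. Put*
$$
\rho_n=C_1(n)\frac m{\sqrt n},\qquad \phi_n=3nq_n+\frac{C_1(n)}n\to0,
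$$
*and suppose $\rho_n\le1$. With probability at least $1-\phi_n$,*
$$
\max_{|M|\le m}\|\beta^{(1)}_{\setminus M}-\hat\beta_{\setminus M}\|\le\rho_n .
$$
*Consequently, the mechanism (3) with $\sigma=\rho_n/\varepsilon$ is $(\phi_n,\varepsilon)$-GPAR.*

**The certified output is accurate:** The second result bounds the cost of this noise.

**Theorem 3.** *In the setting of Theorem 2, suppose also that $\rho_n\le\varepsilon$. With probability at least $1-\phi_n$,*
$$
\max_{|M|\le m}{\rm GED}(M)\lesssim\Big(\frac1\varepsilon+\frac1{\sqrt p}\Big)\frac m{\sqrt n}.
$$

The constants depend on $r$ only through $\nu$ and the bound on its minimizer.

### 4.4 Guarantees for an arbitrary convex loss and sub-Gaussian features

**A perturbed summary:** Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and let
$$
\ell_\eta(y,z)=\int\ell(y,z+\eta t)\varphi(t)\,dt.
$$
Draw $Z\sim N(0,\mathbb I_p)$ once, independently of the data. It may be made public. For $\psi=\ell$ or $\psi=\ell_\eta$, define
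$$
\check\beta_{\setminus M}=\arg\min_\beta\ \lambda r(\beta)-\tau Z^\top\beta+\sum_{i\notin M}\psi(y_i,x_i^\top\beta),\qquad\check\beta=\check\beta_{\setminus\emptyset}. \tag{4}
$$
The summary now holds $\check\beta$ and the gradient and Hessian of the data term of (4) at $\check\beta$. We run (2) and (3) with $\lambda r(\beta)-\tau Z^\top\beta$, $\psi$ and $\check\beta$ in place of $\lambda r(\beta)$, $\ell$ and $\hat\beta$. Then $\mathcal P_{\rm re}=N(\check\beta_{\setminus M},\sigma^2\mathbb I_p)$, and GED still refers to the unperturbed estimator (1).

The linear term is the objective perturbation of Chaudhuri et al. (2011), which Guo et al. (2020) use to mask the Newton error. Here it serves to make that error small.

**Theorem 4.** *Assume (R), (L1), (B1) and (B2), and write $\omega=m/\sqrt n$. Choose the parameters in one of two ways.*

*(a) If (L2) holds, take $\psi=\ell$ and $\tau=\omega^{2/3}$.*

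*(b) In general, take $\psi=\ell_\eta$ with $\tau=\omega^{1/7}$ and $\eta=\tau^2$.*

*There is a polylogarithmic $C_2(n)$ with the following property. Suppose $\rho_n:=C_2(n)\tau\le\min(1,\varepsilon)$, and put $\sigma=\rho_n/\varepsilon$ and $\phi_n=nq_n+n^{-2}$. For every $Z$ outside a set of probability $O(1/n)$, the mechanism is $(\phi_n,\varepsilon)$-GPAR, and with probability at least $1-\phi_n$ over the data,*
$$
\max_{|M|\le m}{\rm GED}(M)\lesssim(1+1/\varepsilon)\,\tau .
$$

**The resulting removal size:** For fixed $\varepsilon$ and any $\alpha>0$, Theorems 3 and 4 give certification with vanishing GED whenever $m\le n^{1/2-\alpha}$.

## 5 An example delimiting the assumptions

For smooth separable regularizers, Pandey et al. need only sub-Gaussian features. For general regularizers, the unperturbed step needs more.

**Proposition 5.** *There are a constant $c>0$ and logistic regression problems with $p=n$ even that satisfy every assumption of Theorem 2 except (B3), with the following property. If the mechanism (3), with a deterministic $\sigma$, is $(\phi,\varepsilon)$-GPAR for $m=1$ and some $\phi<1/4$, then ${\rm GED}(M)\ge c/\varepsilon$ for every dataset and request.*

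## 6 Conclusion

One noisy second-order step can remove $\sqrt n/{\rm polylog}(n)$ arbitrary points without smoothness or separability of the regularizer. With a perturbed summary, smoothness of the loss is unnecessary as well.

Three limitations remain. We use strong convexity, so the LASSO without a ridge term is not covered. The bound in Theorem 4(a) improves on $m^2/\sqrt n$ only for $m\gg n^{1/8}$, although it applies to a larger class of regularizers. Finally, we do not prove lower bounds matching our rates.

# Appendix

Appendix A collects preliminary lemmas. Appendix B proves the main estimate on the remaining fitted values. Appendix C deduces Theorems 2–4, and Appendix D proves Proposition 5.

## A Preliminaries

### A.1 A common setup

We treat two cases together.

- **Case I** (Theorems 2 and 3). Set $\psi=\ell$, $\tau=0$, $\eta=1$ and $k=m$. Then $\check\beta_{\setminus M}=\hat\beta_{\setminus M}$.
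- **Case II** (Theorem 4). Set $k=\lceil m/\tau^2\rceil$. In part (a), put $\eta=1$ in all bounds.

In both cases $\omega=m/\sqrt n\le1$ and $m\le k\le2n^{2/3}$.

Write $R(\beta)=\lambda r(\beta)-\tau Z^\top\beta$ and $\mu=\lambda\nu$. The matrix $X$ has rows $x_i^\top$, and subscripts select rows or coordinates. In Case I, the matrix $W$ has rows $w_i^\top$, and $e_*$ is a fixed unit vector whose span contains $B^\top\beta^*$.

**Stability of minimizers:** If $F$ is proper, lower semicontinuous and $\mu$-strongly convex, strong monotonicity of $\partial F$ gives
$$
v\in\partial F(\beta)\quad\Longrightarrow\quad\|\beta-\arg\min F\|\le\|v\|/\mu. \tag{5}
$$

**Derivatives of the loss:** Let $Q=1+|y|^d+|z|^d$. By convexity and nonnegativity, every subgradient of $\ell(y,\cdot)$ at $z$ has absolute value at most $\max_\pm\ell(y,z\pm1)\le CQ$. Therefore
$$
|\dot\psi|\le CQ,\qquad0\le\ddot\psi\le CQ/\eta,\qquad|\dddot\psi|\le CQ/\eta^2. \tag{6}
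$$
For $\psi=\ell$, the middle bound follows by expanding $\dot\ell(y,z+1)$ around $z$. For $\psi=\ell_\eta$, put one derivative on $\ell$ and the others on the kernel.

### A.2 A typical event and a clipped problem

Let $E_y=\{\max_i|y_i|\le C_y(n)\}$, so that $\mathbb P(E_y^c)\le nq_n$. The next lemma is a standard leave-one-out estimate.

**Lemma 6.** *There are a constant $C_0\ge1$, a deterministic $\bar z\lesssim1$, and an event $E\subset E_y$ with $\mathbb P(E_y\setminus E)=O(n^{-3})$, on which*
$$
\|X\|\le C_0,\qquad\|Z\|\le2\sqrt p,\qquad\max_M\|\check\beta_{\setminus M}\|\lesssim\sqrt n,\qquad\max_i|x_i^\top\check\beta|\le\bar z .
$$
*In Case I, we also have $\|W\|\le C_0$ and $\max_i|w_i^\top e_*|\lesssim n^{-1/2}$ on $E$.*

*Proof.* For unit vectors $a,v$, the variable $a^\top Xv$ is sub-Gaussian with variance proxy $C_X/p$. A union bound over $1/4$-nets gives $\|X\|\le C_0$ with exponentially small failure probability. The same argument applies to $W$. The bounds on $\|Z\|$ and $w_i^\top e_*$ are standard tail bounds.

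Let $\beta_R=\arg\min R$. By (R) and (5), $\|\beta_R\|\lesssim\sqrt n$ when $\|Z\|\le2\sqrt p$. Both $\beta_R$ and $\check\beta_{\setminus\{i\}}$ are independent of $x_i$. Hence, with probability at least $1-4n^{-3}$,
$$
|x_i^\top v|\le\sqrt{8C_X\log n/p}\,\|v\|\quad\text{for all $i$ and }v\in\{\beta_R,\check\beta_{\setminus\{i\}}\}.
$$

Let $E$ be the intersection of these events with $E_y$. On $E$, (6) gives $|\dot\psi(y_i,x_i^\top\beta_R)|\lesssim1$. Applying (5) at $\beta_R$ gives $\|\check\beta_{\setminus M}-\beta_R\|\lesssim\sqrt n$ for every $M$. It follows that $|x_i^\top\check\beta_{\setminus\{i\}}|\lesssim1$.

At $\check\beta_{\setminus\{i\}}$, the full objective has the subgradient $\dot\psi(y_i,x_i^\top\check\beta_{\setminus\{i\}})x_i$. Thus $\|\check\beta-\check\beta_{\setminus\{i\}}\|\lesssim1$, and so $|x_i^\top\check\beta|\lesssim1$. ∎

**Clipping:** Let $\pi$ be the odd function with $\pi'(z)=\min\{1,(\bar z+2-|z|)_+\}$. It is the identity on $[-\bar z-1,\bar z+1]$ and satisfies $|\pi|\le\bar z+2$. Define
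$$
f_y(z)=\mathbf 1\{|y|\le C_y(n)\}\int_0^z\dot\psi(y,\pi(t))\,dt,\qquad f_i=f_{y_i}.
$$
By (6), these functions are convex and satisfy, uniformly in $y$ and $z$,
$$
|f_y'|\lesssim1,\qquad0\le f_y''\lesssim\eta^{-1},\qquad{\rm Lip}(f_y'')\lesssim\eta^{-2}. \tag{7}
$$
For an index set $I$, write $f_I'(z)=(f_i'(z_i))_{i\in I}$. Put
$$
\theta_M=\arg\min_\beta\ R(\beta)+\sum_{i\notin M}f_i(x_i^\top\beta),\qquad\theta=\theta_\emptyset,\qquad u_i=-f_i'(x_i^\top\theta).
$$
The optimality condition for $\theta$ is
$$
X^\top u\in\partial R(\theta). \tag{8}
$$
On $E$, the vector $\check\beta$ satisfies the optimality condition of the clipped problem, so $\theta=\check\beta$.

### A.3 A change of measure lemma

The following lemma says that a Lipschitz function barely responds to an independent random translation that is hard to detect. Its proof combines the interpolation and Jensen step of Maurey and Pisier (Pisier, 1986) with a change of measure of the kind used to derive generalization from privacy (Dwork et al., 2015).

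**Lemma 7.** *Let a Euclidean space $\mathbb H$ act measurably on a measurable space by maps $S_h$, with $S_0={\rm id}$ and $S_hS_{h'}=S_{h+h'}$. Let $V$ be a random element of that space such that*
$$
1+\chi^2\big({\rm Law}(S_hV)\,\|\,{\rm Law}(V)\big)\le e^{2D}\quad\text{for }\|h\|\le h_0 .
$$
*Let $F$ be measurable with $|F(S_hv)-F(v)|\le K\|h\|$ for all $v,h$. Let $\xi\in\mathbb H$ be independent of $V$, with $\mathbb Ee^{h^\top\xi}\le e^{\varsigma^2\|h\|^2/2}$ for all $h$. Then, for $t>0$,*
$$
\mathbb P\Big(\|\xi\|\le h_0,\ \ F(S_\xi V)-F(V)>2K\varsigma\sqrt{D+t}\Big)\le e^{-t}.
$$

*Proof.* First suppose that $h\mapsto F(S_hv)$ is smooth for every $v$. Denote its gradient at zero by $\nabla F(v)$. Then $\|\nabla F\|\le K$, and
$$
F(S_\xi V)-F(V)=\int_0^1\xi^\top\nabla F(S_{a\xi}V)\,da .
$$
Fix $\vartheta>0$, $a\in[0,1]$ and $\|h\|\le h_0$. Changing measure and applying Cauchy–Schwarz gives
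$$
\mathbb Ee^{\vartheta h^\top\nabla F(S_{ah}V)}\le e^D\big(\mathbb Ee^{2\vartheta h^\top\nabla F(V)}\big)^{1/2}.
$$
Apply Jensen's inequality to the integral over $a$, integrate over $h=\xi$, and use concavity of the square root. By independence,
$$
\mathbb E\big[\mathbf 1_{\|\xi\|\le h_0}e^{\vartheta(F(S_\xi V)-F(V))}\big]\le e^D\big(\mathbb Ee^{2\vartheta\xi^\top\nabla F(V)}\big)^{1/2}\le e^{D+\vartheta^2\varsigma^2K^2}.
$$

For general $F$, apply this bound to $F_\delta(v)=\mathbb EF(S_{\delta N}v)$, where $N$ is standard Gaussian in $\mathbb H$. These functions are smooth along the action, have the same constant $K$, and converge uniformly to $F$ as $\delta\to0$. So the bound holds for $F$. Markov's inequality with $\vartheta=\sqrt{D+t}/(K\varsigma)$ finishes the proof. ∎

### A.4 Signs that correlate with the residuals

In Case I we translate each feature vector along a common direction, with a sign attached to each sample. The signs must preserve independence across samples and correlate with $u$.

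**Lemma 8.** *In Case I, the data can be generated together with signs $s_i\in\{\pm1\}$ so that the following hold.*

1. *The triples $(w_i,y_i,s_i)$ are i.i.d., and the law of $(y_i,s_i)$ given $w_i$ depends only on $w_i^\top e_*$.*
2. *With probability at least $1-2nq_n-\tilde O(1/n)$, we have $\sum_is_iu_i\gtrsim n$.*

*Proof.* Given $w_i$, draw two independent labels and order them as $y_i^-\le y_i^+$. Draw an independent fair sign $s_i$ and set $y_i=y_i^{s_i}$. This gives the correct law of the data and proves the first claim.

Condition on $W$ and on all $y_i^\pm$. Outside an event of probability $2nq_n+e^{-\Omega(n)}$, we have $\|X\|\le C_0$, all $|y_i^\pm|\le C_y(n)$, and $\sum_i(y_i^+-y_i^-)\ge c_0^2n/2$. Assume these bounds, and regard $u$ as a function of $s\in\{\pm1\}^n$.

**Step 1: flipping one sign.** Fix all signs except $s_j$. Use superscripts $\pm$ for its two values, and put $z^\pm=x_j^\top\theta^\pm$. The function $R+\sum_{i\ne j}f_i(x_i^\top\cdot)$ has the subgradient $u_j^\pm x_j$ at $\theta^\pm$. Hence
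$$
(u_j^+-u_j^-)(z^+-z^-)\ge\mu\|\theta^+-\theta^-\|^2 .
$$
This gives $\|\theta^+-\theta^-\|\le C_0|u_j^+-u_j^-|/\mu$. By (7),
$$
\|u^+-u^-\|\lesssim1. \tag{9}
$$
It also gives $z^+-z^-=\vartheta(u_j^+-u_j^-)$ for some $0\le\vartheta\le C_0^2/\mu$.

Write $f'_{y_j^+}(z^+)-f'_{y_j^+}(z^-)=\vartheta'(z^+-z^-)$ with $0\le\vartheta'\lesssim1$. Then
$$
(1+\vartheta\vartheta')(u_j^+-u_j^-)=f'_{y_j^-}(z^-)-f'_{y_j^+}(z^-).
$$
By (B4) and the boundedness of $\pi$,
$$
u_j^+-u_j^-\gtrsim y_j^+-y_j^- . \tag{10}
$$

**Step 2: summing over the samples.** Write $u_i=\bar u_i+s_i\tilde u_i$, where $\bar u_i$ and $\tilde u_i$ do not depend on $s_i$. Then
$$
\sum_is_iu_i=\sum_i\tilde u_i+\sum_is_i\bar u_i .
$$
By (10), the first sum is $\gtrsim n$ for every $s$.

For the second sum, expand $u_i=\sum_{A\subset[n]}\hat u_i(A)\prod_{j\in A}s_j$. Parseval's identity and Cauchy–Schwarz give
$$
\mathbb E_s\Big(\sum_is_i\bar u_i\Big)^2=\sum_A\Big(\sum_{i\in A}\hat u_i(A\setminus\{i\})\Big)^2\le\sum_i\sum_A(1+|A|)\,\hat u_i(A)^2 .
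$$
The right side equals
$$
\mathbb E_s\|u\|^2+\tfrac14\sum_j\mathbb E_s\big\|u|_{s_j=1}-u|_{s_j=-1}\big\|^2,
$$
which is $\lesssim n$ by (7) and (9). Chebyshev's inequality proves the second claim. ∎

## B Deletion spreads evenly over the remaining fitted values

**Proposition 9.** *Simultaneously for all disjoint $M,J\subset[n]$ with $|M|\le m$ and $|J|\le k$,*
$$
\|X_J(\theta_M-\theta)\|\lesssim\eta^{-1}\sqrt{mk/n}.
$$
*This holds on $E$, apart from an event of probability at most $2nq_n+\tilde O(1/n)$ in Case I and at most $n^{-3}$ in Case II.*

*Proof.* We may assume that $M$ and $J$ are nonempty. Put $I=[n]\setminus(M\cup J)$.

In Case I, let $\kappa=n^{-1}\sum_{i\in I}s_iu_i$. At most $2\sqrt n$ terms are omitted from the sum in Lemma 8, so on its event $\kappa\gtrsim1$ uniformly in $M,J$. In Case II, put $\kappa=1$. Fix a deterministic $1\le\Lambda\lesssim1$ that bounds all $|u_i|$ and all $|u_i|/\kappa$, the latter on the event of Lemma 8 in Case I.

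**Step 1: a family of translated problems.** For $a\in[-\Lambda,\Lambda]^M$ and $c\in[-\Lambda,\Lambda]^J$, we define a random direction $\xi(a)$ and minimizers $\Gamma_c(h)$.

*Case II.* Let $\mathbb H=\mathbb R^p$, $V=Z$, $S_hZ=Z+h/\tau$ and $\xi(a)=X_M^\top a$. Define
$$
\Gamma_c(h)=\arg\min_\beta\ R(\beta)+\sum_{i\in I}f_i(x_i^\top\beta)-(X_J^\top c+h)^\top\beta .
$$
By (5), $\Gamma_c$ is $1/\mu$-Lipschitz. Also $1+\chi^2(S_hV\|V)=e^{\|h\|^2/\tau^2}$.

*Case I.* Let $\mathbb H=e_*^\perp$, $V=(w_i,y_i,s_i)_{i\in I}$ and $\xi(a)=(\mathbb I_p-e_*e_*^\top)W_M^\top a$. The map $S_h$ replaces $w_i$ by $w_i+s_ih/n$ and keeps $y_i,s_i$ fixed. It changes the design to
$$
X_I(h)=X_I+n^{-1}s_I(Bh)^\top .
$$
Let $\Pi$ be the projection, in Frobenius norm, onto the convex set of matrices with operator norm at most $2C_0$. Define
$$
\Gamma_c(h)=\arg\min_\beta\ R(\beta)+\sum_{i\in I}f_i\big([\Pi(X_I(h))\beta]_i\big)-c^\top X_J\beta .
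$$

We check that $\Gamma_c$ is $\tilde O(1)$-Lipschitz for every value of $V$, provided $\|X_J\|\le C_0$. Applying (5) at $\arg\min R$ and using (7) gives $\|\Gamma_c(h)\|\lesssim\sqrt n$. For $\|A\|,\|A'\|\le2C_0$ and $\|\beta\|\lesssim\sqrt n$, (7) also gives
$$
\|A^\top f_I'(A\beta)-A'^\top f_I'(A'\beta)\|\lesssim\sqrt n\,\|A-A'\| .
$$
Since $\|\Pi(X_I(h))-\Pi(X_I(h'))\|_F\le\|h-h'\|/\sqrt n$, the Lipschitz bound follows from (5).

Next we bound the divergence. Let $L_v$ be the density of ${\rm Law}(w+v)$ with respect to ${\rm Law}(w)$. The translation preserves $w^\top e_*$, and hence the conditional law of $(y,s)$. So one translated triple has density $L_{sh/n}(w)$ with respect to the original triple. For $\|h\|\le n/\sqrt p$, (B3) gives
$$
\mathbb E(L_{sh/n}(w)-1)^2\le\sum_\pm\mathbb E(L_{\pm h/n}(w)-1)^2\le2Cp\|h\|^2/n^2 .
$$
The quantity $1+\chi^2$ multiplies over independent samples. Therefore $1+\chi^2(S_hV\|V)\le e^{2C\|h\|^2/\gamma}$.

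**Step 2: the translation has little effect on $X_J\Gamma_c$.** Fix $M,J,a,c$ and a unit vector $v\in\mathbb R^J$. Condition on the samples in $J$, and in Case II also on those in $I$. We need only consider $\|X_J\|\le C_0$.

Apply Lemma 7 to $F(V)=v^\top X_J\Gamma_c(0)$, for which $F(S_hV)=v^\top X_J\Gamma_c(h)$. The vector $\xi(a)$ depends only on the samples in $M$, so it is independent of $V$ and of the conditioning. By (B1) and Step 1, we may take
$$
K\lesssim1,\qquad\varsigma^2=C_X\Lambda^2m/p,\qquad h_0=C_0\Lambda\sqrt m,\qquad D\lesssim k .
$$
Here $h_0\le n/\sqrt p$ for large $n$, and $\|\xi(a)\|\le h_0$ on $E$. Take $t=11k\log n$. Then on $E$, outside an event of probability $n^{-11k}$,
$$
v^\top X_J\big(\Gamma_c(\xi(a))-\Gamma_c(0)\big)\lesssim\sqrt{mk/n}.
$$

Take $1/n$-nets of the two cubes and a $1/2$-net of the unit sphere. They contain at most $n^{5k}$ triples $(a,c,v)$, and there are at most $n^{3k}$ pairs $(M,J)$. On $E$, the left side above is $\tilde O(1)$-Lipschitz in $a$ and $c$, by Step 1 and (5). A union bound therefore shows that on $E$, outside an event of probability $n^{-3}$,
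$$
\sup_{M,J,a,c}\big\|X_J\big(\Gamma_c(\xi(a))-\Gamma_c(0)\big)\big\|\lesssim\sqrt{mk/n}. \tag{11}
$$

**Step 3: the full-data solution nearly solves a translated problem.** From now on, work on $E$, on the event (11), and in Case I on the event of Lemma 8. Since (11) is uniform, we may use the data-dependent values
$$
a=u_M/\kappa,\qquad c=u_J,\qquad h=\xi(a).
$$
In Case II, (8) gives $\theta=\Gamma_c(h)$.

In Case I, we have $\|h\|\lesssim\sqrt m$, so $\Pi$ fixes both $X_I$ and $X_I(h)$. Put $\zeta=e_*^\top W_M^\top u_M$. Lemma 6 gives $|\zeta|\lesssim m/\sqrt n$. By construction,
$$
\kappa Bh=X_M^\top u_M-\zeta Be_*,\qquad X_I(h)^\top u_I=X_I^\top u_I+X_M^\top u_M-\zeta Be_* . \tag{12}
$$
The second identity says that the translated rows reproduce the contribution of the deleted rows to (8), up to $\zeta Be_*$.

The translation also barely changes the fitted values. By (12) and Lemma 6,
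$$
\kappa|(Bh)^\top\theta|\le\sum_{i\in M}|u_i|\,|x_i^\top\theta|+|\zeta|\,\|\theta\|\lesssim m .
$$
Therefore
$$
\|X_I(h)\theta-X_I\theta\|\le|(Bh)^\top\theta|/\sqrt n\lesssim m/\sqrt n .
$$

By (8) and (12), the objective defining $\Gamma_c(h)$ has at $\theta$ the subgradient
$$
X^\top u+X_I(h)^\top f_I'(X_I(h)\theta)-X_J^\top u_J=\zeta Be_*+X_I(h)^\top\big[f_I'(X_I(h)\theta)-f_I'(X_I\theta)\big].
$$
Its norm is $\lesssim m/\sqrt n$, so (5) gives $\|\theta-\Gamma_c(h)\|\lesssim m/\sqrt n$.

In both cases, (11) now yields
$$
\|X_J(\theta-\Gamma_c(0))\|\lesssim\sqrt{mk/n}. \tag{13}
$$

**Step 4: comparison with the retrained solution.** Since $c=-f_J'(X_J\theta)$, the objective defining $\theta_M$ has at $\Gamma_c(0)$ the subgradient
$$
X_J^\top\big[f_J'(X_J\Gamma_c(0))-f_J'(X_J\theta)\big].
$$
By (5), (7) and (13), $\|\theta_M-\Gamma_c(0)\|\lesssim\eta^{-1}\sqrt{mk/n}$. Combining this with (13) proves the proposition. ∎

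## C Proofs of the main theorems

Throughout this section we work on the part of $E$ where Proposition 9 holds.

### C.1 The error of one step

Fix $|M|\le m$ and let $\delta=X_{[n]\setminus M}(\theta_M-\theta)$. At $\theta$, the objective defining $\theta_M$ has the subgradient $X_M^\top u_M$. By (5), $\|\delta\|\lesssim\sqrt m$.

Let $J$ index the $k$ entries of $\delta$ that are largest in absolute value. Proposition 9 gives
$$
\|\delta\|_\infty\le\|\delta_J\|\lesssim\eta^{-1}\sqrt{mk/n}. \tag{14}
$$
Every entry outside $J$ is at most $\|\delta_J\|/\sqrt k$ in absolute value. Hence
$$
\|\delta\|_4^2\le\|\delta_J\|^2+\frac{\|\delta_J\|\,\|\delta\|}{\sqrt k}\lesssim\frac{mk}{\eta^2n}+\frac m{\eta\sqrt n}. \tag{15}
$$

**Removing the clipping:** The right side of (14) is of order $\omega$ in Theorem 2, $\omega^{1/3}$ in Theorem 4(a), and $\omega^{4/7}$ in Theorem 4(b). If $C_1(n)$ and $C_2(n)$ are sufficiently large powers of $\log n$, the hypothesis $\rho_n\le1$ therefore gives $\|\delta\|_\infty\le1$.

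All retained fitted values of $\theta_M$ then lie in $[-\bar z-1,\bar z+1]$. So $\theta_M$ satisfies the optimality condition of (4), and $\theta_M=\check\beta_{\setminus M}$.

**The Taylor remainder:** Put $z_i=x_i^\top\theta$. At $\theta_M$, the objective of the proximal Newton step has the subgradient
$$
\sum_{i\notin M}\big[f_i'(z_i)+f_i''(z_i)\delta_i-f_i'(z_i+\delta_i)\big]x_i .
$$
By (7), its norm is $\lesssim\eta^{-2}\|\delta\|_4^2$. Using (5) and (15), we obtain
$$
\max_{|M|\le m}\|\beta^{(1)}_{\setminus M}-\check\beta_{\setminus M}\|\lesssim\frac{mk}{\eta^4n}+\frac m{\eta^3\sqrt n}. \tag{16}
$$

### C.2 Proof of Theorem 2

In Case I, the right side of (16) is $\omega^2+\omega\le2\omega$. By Lemma 6 and Proposition 9, the failure probability is at most $3nq_n+\tilde O(1/n)$. The inequality (16) concerns the data alone, so the auxiliary signs do not affect its probability. Choosing $C_1(n)$ large enough gives the error bound, and Lemma 1 gives certification. ∎

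### C.3 Proof of Theorem 3

The subgradient bound in Section A.1 implies
$$
|\ell(y,z)-\ell(y,z')|\le C(1+|y|^d+|z|^d+|z'|^d)\,|z-z'| .
$$
Let $\beta,\beta'$ be fixed vectors of norm $\tilde O(\sqrt n)$, and let $\sigma\le1$. Take $y=y_0$, $z=x_0^\top\beta$ and $z'=x_0^\top(\beta'+b)$. By (B1) and (B2), the factor in parentheses has second moment $\tilde O(1)$. Moreover,
$$
\mathbb E|z-z'|^2\le C_X\big(\|\beta'-\beta\|^2/p+\sigma^2\big).
$$
Cauchy–Schwarz gives
$$
\mathbb E\big|\ell(y_0,x_0^\top(\beta'+b))-\ell(y_0,x_0^\top\beta)\big|\lesssim\frac{\|\beta'-\beta\|}{\sqrt p}+\sigma. \tag{17}
$$
Apply (17) conditionally on $\mathcal D$, with $\beta=\hat\beta_{\setminus M}$, $\beta'=\beta^{(1)}_{\setminus M}$ and $\sigma=\rho_n/\varepsilon$. The norm conditions hold by Lemma 6 and Theorem 2, and $\|\beta'-\beta\|\le\rho_n$. ∎

### C.4 Proof of Theorem 4

**Certification:** Since $k\le2m/\tau^2$, the right side of (16) is at most
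$$
\frac{2\omega^2}{\eta^4\tau^2}+\frac\omega{\eta^3}.
$$
This equals $2\omega^{2/3}+\omega$ in part (a) and $2\omega^{4/7}+\omega^{1/7}$ in part (b). Both are at most $3\tau$. Hence $\|\beta^{(1)}_{\setminus M}-\check\beta_{\setminus M}\|\le\rho_n$ for all $|M|\le m$, and Lemma 1 applies.

**Accuracy:** We claim that $\Delta:=\|\check\beta_{\setminus M}-\hat\beta_{\setminus M}\|\lesssim\tau\sqrt n$. In part (a), this follows from (5) with the subgradient $\tau Z$.

In part (b), let $\check z_i=x_i^\top\check\beta_{\setminus M}$ for $i\notin M$. Section C.1 shows that $|\check z_i|\le\bar z+1$. Average the subgradient inequality for $\ell(y_i,\cdot)$ at $\check z_i+\eta t$ against $\varphi(t)$. This gives, uniformly in $z\in\mathbb R$,
$$
\ell(y_i,z)\ge\ell(y_i,\check z_i)+\dot\psi(y_i,\check z_i)(z-\check z_i)-\tilde O(\eta).
$$
By optimality in (4), the vector $\tau Z-\sum_{i\notin M}\dot\psi(y_i,\check z_i)x_i$ is a subgradient of $\lambda r$ at $\check\beta_{\setminus M}$. Add the corresponding strong convexity inequality to the inequalities above, and evaluate at the minimizer $\hat\beta_{\setminus M}$ of (1). We obtain
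$$
0\ge\tfrac\mu2\Delta^2-\tau\|Z\|\Delta-\tilde O(n\eta).
$$
Since $\eta=\tau^2$, the claim follows.

Now (17) gives ${\rm GED}(M)\lesssim\tau+\rho_n/\varepsilon$ for all $|M|\le m$.

**Fixing $Z$:** Both conclusions hold outside $E_y^c\cup E'$, where $E'$ has probability $O(n^{-3})$ jointly over $(\mathcal D,Z)$. By Markov's inequality, $\mathbb P(E'\mid Z)\le n^{-2}$ for all $Z$ outside a set of probability $O(1/n)$. The event $E_y$ does not depend on $Z$ and fails with probability at most $nq_n$. ∎

## D Proof of Proposition 5

**Step 1: the model.** Take $\lambda=1$, $\beta^*=0$ and $\ell(y,z)=\log(1+e^z)-yz$. The labels are uniform on $\{0,1\}$ and independent of the features.

Split $\beta=(\beta_1,\beta_2)$ into two blocks of size $p/2$. With $g\sim N(0,\frac2p\mathbb I_{p/2})$, let $x=(g,0)$ with probability $1-2/n$, and $x=(0,g)$ otherwise. Let $r(\beta)=\frac12\|\beta\|^2$ if $\|\beta_2\|\le1/2$, and $r(\beta)=\infty$ otherwise.

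Conditions (R), (L1), (L2), (B1), (B2) and (B4) hold. Problems (1) and (2) both split across the two blocks.

**Step 2: the error does not vanish.** With probability tending to $2e^{-2}>1/4$, exactly two samples lie in the second block. Multiply their feature vectors by $2y-1$ and call the results $g_1,g_2$. Their losses are $\log(1+e^{-g_i^\top\beta_2})$.

First suppose that $g_1,g_2$ are orthonormal. The function
$$
G(z)=z-\frac1{1+e^z}
$$
is increasing, is strictly concave on $(0,\infty)$, and has its root $z_*$ in $(0.40,0.41)$. Since $\sqrt2z_*>1/2$, the full-data solution in the second block is $z_0(g_1+g_2)$ with $z_0=1/\sqrt8<z_*$.

After deleting the first of the two samples, the exact solution is $z_*g_2$. The proximal Newton step gives $z_1g_2$, where $z_1=z_0-G(z_0)/G'(z_0)$. Indeed, strict concavity gives $z_0<z_1<z_*<1/2$, so the constraint is inactive. The error is the positive absolute constant $z_*-z_1$.

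For general $g_1,g_2$, the three minimizers lie in their span. By (5), the error in the second block is a continuous function of their Gram matrix, which converges in probability to the identity. Hence, for large $n$, with probability greater than $1/4$ some singleton request has error at least $c_1=(z_*-z_1)/2$. By Lemma 1, certification with $\phi<1/4$ requires $\sigma\ge c_1/\varepsilon$.

**Step 3: this noise destroys accuracy.** We have $\ell(0,z)-\ell(1,z)=z$, and $y_0$ is a fair coin. The triangle inequality and the symmetry of $b$ give
$$
{\rm GED}(M)\ge\tfrac12\,\mathbb E\big[\,|x_0^\top(\beta^{(1)}_{\setminus M}-\hat\beta_{\setminus M}+b)|\ \big|\ \mathcal D\big]\ge\tfrac12\,\mathbb E|x_0^\top b|=\frac{\sigma\,\mathbb E\|x_0\|}{\sqrt{2\pi}} .
$$
Since $\mathbb E\|x_0\|\to1$, the right side is at least $c/\varepsilon$ for an absolute constant $c>0$. ∎
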